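# Kernel Learning with Ramp Loss Is Minimax Optimal Exactly When the Truncation Point Exceeds −1

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the empirical minimizer of the ramp loss with truncation point $s\le 0$ over a ball of radius $\lambda$ in a reproducing kernel Hilbert space whose kernel is bounded by $k$. Chen, Liang and Jian bounded its excess misclassification risk by the approximation error plus $O(\sqrt{D/n})$, where $D=\lambda^2k$. For $-1<s\le0$ we prove an oracle inequality that keeps the leading constant one and adapts to the label noise, with no entropy or eigenvalue assumption. When the approximation error vanishes, it matches a minimax lower bound up to a factor depending only on $s$, simultaneously for all noise profiles. The rate is $(D/n)^{(q+1)/(q+2)}$ under Tsybakov noise, with no logarithm. It is $\frac{D}{nh_0}\log\frac{enh_0^2}{D}$ under Massart noise with margin $h_0\le1/2$. The condition on $s$ is sharp: for every $s\le-1$ the worst-case rate remains $\sqrt{D/n}$, even under Massart noise.

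## 1 Introduction

The ramp loss truncates the hinge loss at a margin $s\le0$, which limits the influence of a mislabeled example [4, 7, 15]. Chen, Liang and Jian [3] analyzed its empirical minimizer over a ball of a reproducing kernel Hilbert space (RKHS). Their main theorem bounds the estimation error by $O(\sqrt{D/n})$, where $D$ is the squared radius of the ball times the bound on the kernel. This guarantee is the same for every $s$ and for every amount of label noise.

Sharper guarantees exist in neighboring settings, but they leave two gaps:

- The fast rates for support vector machines [2, 16] and for $\psi$-learning [15], which uses a truncated loss, rest on entropy or eigenvalue bounds. Margin bounds need no such condition, and their tight form is due to Larsen and Schalburg [9]. However, their deviation term has order $\sqrt{D/n}$ whenever the Bayes risk is a positive constant.
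- The optimal rate for large-margin halfspaces under Massart noise is known up to logarithmic factors (see the discussion in [5]). For VC classes, Massart and Nédélec [12] obtained nearly optimal rates, and Hanneke, Wang and Xu [6] recently removed the logarithm under Tsybakov noise. An RKHS ball can have infinite VC dimension, and the usual reduction by random projection brings a logarithm back.

This paper closes both gaps for the estimator of [3]. Section 2 fixes the notation. Section 3 gives the oracle inequality, the matching minimax lower bound, and the failure of fast rates for $s\le-1$. To our knowledge, neither the constant-factor minimax rate nor the threshold at $s=-1$ was known. Section 4 treats inexact optimization, and the proofs are in the Appendix.

The upper bound uses Gaussian smoothing from PAC-Bayesian margin analysis [8, 13], symmetrization with an offset [11, 18], and the contraction principle [10]. As in [6], different noise levels are treated differently. The new step is Lemma 2, which gives each example its own temperature and smoothing variance. By Gaussian hypercontractivity, the norm of the classifier is then paid for only once. The minimax lower bound adapts the sparse-set construction of [12].

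## 2 Preliminaries

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. from a distribution $\mathbb P$ on $\mathcal X\times\{-1,+1\}$. Put
$$\eta(x)=\mathbb P[Y=1\mid X=x],\qquad f^\star=\operatorname{sign}(2\eta-1),\qquad h=|2\eta-1|,$$
with $\operatorname{sign}0=1$. The risk $R(f)=\mathbb P[Y\ne\operatorname{sign}f(X)]$ satisfies
$$R(f)-R(f^\star)=\mathbb E\big[h(X)\,\mathbb I[\operatorname{sign}f(X)\ne f^\star(X)]\big].\tag{1}$$

The ramp loss is $\phi_s(u)=\min\{(1-u)_+,1-s\}$, and $s=-\infty$ gives the hinge loss. We write $R_{\phi_s}(f)=\mathbb E\phi_s(Yf(X))$, and $\hat R_{\phi_s}$ for its empirical version. For every $u$,
$$\phi_s(u)+\phi_s(-u)\ge\min\{2,1-s\}=\phi_s(-1).\tag{2}$$
With $u=f^\star(x)f(x)$, the conditional ramp risk is $h\phi_s(u)+\frac{1-h}2(\phi_s(u)+\phi_s(-u))$. By (2) it is smallest at $u=1$, so $f^\star$ minimizes $R_{\phi_s}$ over all measurable functions.

Let $\mathcal K$ be a measurable kernel with separable RKHS $\mathcal H_{\mathcal K}$ and $\sup_x\mathcal K(x,x)\le k$. Define
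$$\mathcal H=\{f:\|f\|_{\mathcal H_{\mathcal K}}\le\lambda\},\qquad D=\lambda^2k,\qquad A=\min_{f\in\mathcal H}R_{\phi_s}(f)-R_{\phi_s}(f^\star).$$
The estimator $\hat f_n^{\phi_s}$ is any minimizer of $\hat R_{\phi_s}$ over $\mathcal H$. Both minima exist by weak compactness of the ball. Throughout, $\delta\in(0,1)$, $\ell=\log(2/\delta)$, and $c,C$ denote positive absolute constants.

Theorem 3 of [3] states that, with probability at least $1-\delta$,
$$R(\hat f_n^{\phi_s})-R(f^\star)\le A+\big(8+2\sqrt{2\ell}\big)\sqrt{D/n}.\tag{3}$$

## 3 Main theoretical results

Our first result replaces the last term of (3) by a quantity that depends on the noise. It makes no assumption on $\mathbb P$.

**Theorem 1.** *Let $-1<s\le0$. Fix $\theta\ge1$ and $t\in(0,1]$, and set*
$$B=\frac{\mathbb Ee^{-\theta h(X)}}{\theta}+\mathbb E(t-h(X))_+,\qquad V=\frac{\theta D}{(1+s)n}+\frac{\ell}{tn}.$$
*With probability at least $1-\delta$,*
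$$R(\hat f_n^{\phi_s})-R(f^\star)\le A+C\Big(\sqrt{(A+B)V}+V\Big).$$

The choice $\theta=t=1$ recovers (3), up to a factor depending on $s$ in the last term. The estimator does not use $\theta$ or $t$, so they may be tuned to the unknown distribution. The next definition describes the outcome.

**Definition 1 (Noise profile).** *A noise profile is a nondecreasing function $F:(0,\frac12]\to[0,1]$ with $F(\frac12)=1$. A distribution has profile $F$ if $\mathbb P[h(X)\le t]\le F(t)$ for all $t\in(0,\frac12]$. The rate of $F$ is $r=r_1+r_2$, where*
$$r_1=\sup_{0<t\le1/2}\frac D{nt}\log\Big(1+\frac{nt^2F(t)}D\Big),\qquad r_2=\sup_{0<t\le1/2}\min\Big\{tF(t),\frac\ell{nt}\Big\}.$$

Our lower bounds use a single kernel,
$$\mathcal K_0(x,x')=\tfrac k2\big(1+\mathbb I[x=x']\big)\quad\text{on }\{0,1,2,\dots\}.$$
It is a Gaussian kernel restricted to an orthonormal sequence. Its ball $\mathcal H$ consists of the functions
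$$f(x)=b+w_x,\qquad b\in\mathbb R,\quad w\in\ell_2,\quad b^2+\|w\|^2\le D/2.\tag{4}$$

**Theorem 2.** *Let $F$ be a noise profile with rate $r$.*

*(i) Let $-1<s\le0$. For every kernel and every distribution with profile $F$, with probability at least $1-\delta$,*
$$R(\hat f_n^{\phi_s})-R(f^\star)\le A+C\left(\sqrt{\frac{Ar}{1+s}}+\frac r{1+s}\right).$$

*(ii) Let $\mathcal K=\mathcal K_0$, $D\ge10$ and $\delta\le1/40$. For every learning rule $\tilde f_n$, possibly randomized and not restricted to $\mathcal H$, there is a distribution with profile $F$ and $f^\star\in\mathcal H$ (so $A=0$) under which*
$$R(\tilde f_n)-R(f^\star)\ge c\,r$$
*with probability greater than $\delta$.*

Thus, in the case $A=0$ singled out in [3], the minimax rate over bounded kernels is $r$. The ramp minimizer attains it without knowing $F$ or $\delta$. The table lists three cases, with $n\ge D+\ell$ and $t_0,h_0\in(0,\frac12]$. In the second row the constants depend on $q$ and $t_0$.

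| Noise | $F(t)$ | Order of $r$ |
|---|---|---|
| Arbitrary | $1$ | $\sqrt{(D+\ell)/n}$ |
| Tsybakov | $\min\{1,(t/t_0)^q\}$ | $\big((D+\ell)/n\big)^{\frac{q+1}{q+2}}$ |
| Massart, $nh_0^2\ge D+\ell$ | $\mathbb I[t\ge h_0]$ | $\dfrac{D\log(enh_0^2/D)+\ell}{nh_0}$ |

The normalization $F(\frac12)=1$ means that every class allows labels to be flipped with probability $\frac14$. We do not claim optimality for nearly noiseless classes. A particular kernel may also allow faster rates than $\mathcal K_0$ does.

The last theorem shows that the condition $s>-1$ cannot be removed.

**Theorem 3.** *Let $\mathcal K=\mathcal K_0$, $D\ge10$, $n\ge CD$ and $-\infty\le s\le-0.999$. There is a distribution with $f^\star\in\mathcal H$ and $h\ge\frac12$ such that, with probability at least $\frac34$, every empirical minimizer satisfies*
$$R(\hat f_n^{\phi_s})-R(f^\star)\ge c\min\left\{\sqrt{\frac Dn},\ \frac D{(1+s)_+\,n}\right\},$$
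*where $D/0=\infty$.*

This distribution has every profile $F$. Hence for $s\le-1$ no noise profile improves the order $\sqrt{D/n}$ in (3). Theorem 3 also shows that the power of $1+s$ in the term $r/(1+s)$ of Theorem 2 is optimal.

The reason for the threshold is that $f^\star$ gives a mislabeled example the margin $-1$. If $s\le-1$, a slight increase of this margin already lowers the loss, and the minimizer spends its norm on many such changes. If $s>-1$, the loss is flat near $-1$ and these changes gain nothing.

## 4 Optimization

The empirical ramp risk is non-convex, so a solver may stop short of the global minimum. The proof of Theorem 1 allows for this. On the same event of probability $1-\delta$, every $f\in\mathcal H$ satisfies
$$R(f)-R(f^\star)\le A+C\Big(\sqrt{(A+B)V}+V\Big)+2\Big(\hat R_{\phi_s}(f)-\min_{\mathcal H}\hat R_{\phi_s}\Big).\tag{5}$$
Optimization accuracy of order $r$ therefore preserves the minimax rate. We do not claim that the concave-convex procedure [4] or the online heuristic of [3] reaches this accuracy.

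## 5 Conclusion

For each $s\in(-1,0]$, kernel learning with the ramp loss satisfies a noise-adaptive oracle inequality with leading constant one. When the approximation error vanishes, it is minimax optimal for all noise profiles at once, including the logarithmic factors and the dependence on the confidence level. For $s\le-1$, which includes the hinge loss, the rate $\sqrt{D/n}$ cannot be improved even under Massart noise.

## Appendix

### Proof of Theorem 1

Below, $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs, and $Z$ is a standard Gaussian variable or vector. We need three lemmas. The first is a form of the contraction principle [10].

**Lemma 1.** *Let $U,g_i,\tilde g_i$ be bounded real functions on a set $T$. Suppose $|g_i|\le|\tilde g_i|$ and $|g_i(f)-g_i(f')|\le|\tilde g_i(f)-\tilde g_i(f')|$ for all $i$ and all $f,f'\in T$. Then*
$$\mathbb E\exp\sup_T\Big(U+\sum_i\varepsilon_ig_i\Big)\le\mathbb E\exp\sup_T\Big(U+\sum_i\varepsilon_i\tilde g_i\Big).$$

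*Proof.* By conditioning on all signs but one, it suffices to treat $n=1$. Let $a_\pm=\sup(U\pm g_1)$ and $b_\pm=\sup(U\pm\tilde g_1)$. The first hypothesis gives $\max a_\pm\le\max b_\pm$. The second gives
$$a_++a_-=\sup_{f,f'}\big(U(f)+U(f')+|g_1(f)-g_1(f')|\big)\le b_++b_-.$$
Since the exponential is convex and increasing, these two inequalities imply $e^{a_+}+e^{a_-}\le e^{b_+}+e^{b_-}$. ∎

**Lemma 2.** *Let $\rho_1,\dots,\rho_n:\mathbb R^m\to[0,1]$ be measurable, let $\nu>0$, and let $\beta_1,\dots,\beta_n\ge\beta_0>0$. Put $\bar\rho_i(w)=\mathbb E\rho_i(w+\sqrt{\nu/\beta_i}\,Z)$. Then*
$$\mathbb E\exp\Big(\beta_0\sup_{w\in\mathbb R^m}\Big[\sum_i\big(\varepsilon_i-\tfrac{\beta_i}2\big)\bar\rho_i(w)-\frac{\|w\|^2}{2\nu}\Big]\Big)\le1.$$

*Proof.* For bounded measurable $G$ define
$$\mathsf S_uG(w)=\mathbb EG(w+\sqrt uZ),\qquad\Psi_\beta(G)=\frac1\beta\log\mathbb E\exp\big(\beta G(\sqrt{\nu/\beta}\,Z)\big).$$
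The relative entropy of $N(w,\frac\nu\beta\mathrm{Id})$ with respect to $N(0,\frac\nu\beta\mathrm{Id})$ is $\beta\|w\|^2/(2\nu)$. The variational inequality $\mathbb E_QG\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^G$, applied to $\beta G$, gives
$$\sup_w\Big[\mathsf S_{\nu/\beta}G(w)-\frac{\|w\|^2}{2\nu}\Big]\le\Psi_\beta(G).\tag{6}$$

We next show that
$$\Psi_\beta\big(\mathsf S_{\nu/\beta'-\nu/\beta}G\big)\le\Psi_{\beta'}(G)\qquad\text{for }\beta\ge\beta'>0.\tag{7}$$
This is a rescaling of the exponential form of hypercontractivity [1], and we include the derivation. Let $T_\varrho G(z)=\mathbb EG(\varrho z+\sqrt{1-\varrho^2}Z)$. Nelson's theorem [14] states that $\|T_\varrho G\|_q\le\|G\|_p$ under the standard Gaussian measure whenever $1<p\le q$ and $\varrho^2\le(p-1)/(q-1)$.

For $N>0$ take $\varrho=\sqrt{\beta'/\beta}$, $p=1+N\beta'$, $q=1+N\beta$ and $\tilde G(z)=G(\sqrt{\nu/\beta'}\,z)$. By Jensen's inequality and Nelson's theorem,
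$$\|e^{T_\varrho\tilde G/N}\|_q\le\|T_\varrho e^{\tilde G/N}\|_q\le\|e^{\tilde G/N}\|_p.$$
Take logarithms, multiply by $N$, and let $N\to\infty$. Since $T_\varrho\tilde G(z)=\mathsf S_{\nu/\beta'-\nu/\beta}G(\sqrt{\nu/\beta}\,z)$, the limit is (7).

Now order the indices so that $\beta_1\ge\dots\ge\beta_n$. Put $\beta_{n+1}=\beta_n$, $u_i=\nu/\beta_i$, and
$$G_i=\sum_{j=i}^n\big(\varepsilon_j-\tfrac{\beta_j}2\big)\mathsf S_{u_j-u_i}\rho_j,\qquad M_i=\Psi_{\beta_i}(G_i).$$
Then $M_{n+1}=0$, the variable $M_{i+1}$ does not involve $\varepsilon_i$, and
$$G_i=\big(\varepsilon_i-\tfrac{\beta_i}2\big)\rho_i+\mathsf S_{u_{i+1}-u_i}G_{i+1}.$$
Pointwise, $\mathbb E_{\varepsilon_i}e^{\beta_i(\varepsilon_i-\beta_i/2)\rho_i}\le e^{\beta_i^2(\rho_i^2-\rho_i)/2}\le1$. By Fubini's theorem and (7),
$$\mathbb E_{\varepsilon_i}e^{\beta_iM_i}\le\exp\big(\beta_i\Psi_{\beta_i}(\mathsf S_{u_{i+1}-u_i}G_{i+1})\big)\le e^{\beta_iM_{i+1}}.$$
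Since $\beta_0\le\beta_i$, Jensen's inequality gives $\mathbb E_{\varepsilon_i}e^{\beta_0M_i}\le e^{\beta_0M_{i+1}}$. Iterating, $\mathbb Ee^{\beta_0M_1}\le1$. The sum in the statement equals $\mathsf S_{u_1}G_1(w)$, so by (6) the supremum is at most $M_1$. ∎

For the rest of the proof let
$$\gamma=1+s\in(0,1],\qquad\chi(v)=\min\{v_+,2-\gamma\},\qquad I=[\gamma/4,2].$$

**Lemma 3.** *Let $0\le\tau\le\frac14$ and $\omega\ge2\,\mathbb P[\tau Z<-\frac12]$. Define*
$$\sigma(v)=\int_I\mathbb P[a(1+\tau Z)\le v]\,da,\qquad\psi_0(v)=\min\{\chi(v),(2v-\gamma)_+\},$$
*and $\psi=\max\{\psi_0,(\sigma-\omega)/2\}$. Then for all $v,v'$:*

*(a) $\chi(v-\gamma)\le\psi(v)\le\chi(v)$ and $\psi(v)\ge\mathbb I[v\ge1]$;*

*(b) $0\le\sigma(v)\le\min\{2,\,2\psi(v)+\omega\}$;*

*(c) $|\psi(v)-\psi(v')|\le9|\sigma(v)-\sigma(v')|$ and $\psi(v)\le9\sigma(v)$.*

*Proof.* We have $\psi_0=\chi$ on $[\gamma,\infty)$, and $\chi(v-\gamma)=0$ for $v\le\gamma$. This gives the lower bounds in (a). The value $\sigma(v)$ is the expected length of $\{a\in I:a(1+\tau Z)\le v\}$. This length is always at most $2$. When $1+\tau Z\ge\frac12$ it is at most $\min\{2v_+,2\}\le2\chi(v)$. Hence $\sigma\le2\chi+\omega$, which completes (a). Part (b) follows from the definitions.

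For (c), let $v'<v$ and let $L$ be the length of $J=(v',v]\cap[\gamma/2,2]$. The function $\psi_0$ is nondecreasing and 2-Lipschitz, and it is constant on each side of $[\gamma/2,2]$. So $0\le\psi_0(v)-\psi_0(v')\le2L$.

With probability at least $\mathbb P[0\le Z\le4]\ge\frac49$ we have $1+\tau Z\in[1,2]$. In that case $J/(1+\tau Z)$ lies in $I$ and has length at least $L/2$. Thus $\sigma(v)-\sigma(v')\ge2L/9$. The first claim therefore holds for both functions in the maximum defining $\psi$, and hence for $\psi$. Letting $v'\to-\infty$ gives the second claim. ∎

We now prove (5), which contains Theorem 1. Write $P$ and $P_n$ for population and sample means.

**Step 1: a minorant of the excess loss.** Put $\xi=Yf^\star(X)$, so that $\mathbb E[\xi\mid X]=h(X)$. Put $v_f=1-f^\star(X)f(X)$. The excess loss $\Delta_f=\phi_s(Yf(X))-\phi_s(Yf^\star(X))$ is
$$\Delta_f=\begin{cases}\chi(v_f),&\xi=1,\\-\chi(v_f-\gamma),&\xi=-1.\end{cases}\tag{8}$$
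At each $x$, apply Lemma 3 with
$$\kappa(x)=\max\{h(x),t,1/\theta\}\le1,\qquad\tau(x)^2=\frac{\mathcal K(x,x)}{16k\theta\kappa(x)},\qquad\omega(x)=e^{-2\theta\kappa(x)}.$$
Its hypotheses hold because $\theta\kappa\ge1$ and $2\,\mathbb P[Z>z]\le e^{-z^2/2}$ for $z\ge0$. Let $\sigma_f(x)$ and $\psi_f(x)$ be the resulting functions evaluated at $v_f(x)$, and let $Q(f)=P[h\psi_f]=P[\xi\psi_f]$. By (1), (8) and Lemma 3(a),
$$R(f)-R(f^\star)\le Q(f),\qquad\xi\psi_f\le\Delta_f.\tag{9}$$
We also have $\kappa-h\le(t-h)_++e^{-\theta h}/\theta$ and $h\omega\le he^{-2\theta h}\le e^{-\theta h}/\theta$. By Lemma 3(b),
$$P[\kappa\sigma_f]\le2Q(f)+P[h\omega]+2P[\kappa-h]\le2Q(f)+3B.\tag{10}$$

**Step 2: symmetrization.** Fix $\alpha\in(0,\frac14]$, put $\mu=\alpha t/400$, and define
$$\Gamma=\sup_{f\in\mathcal H}\big\{(P-P_n)[\xi\psi_f]-\alpha P[\kappa\sigma_f]\big\}.$$
With $g_f=\xi\psi_f-\frac\alpha2\kappa\sigma_f$, the expression in braces equals $(P-P_n)g_f-\frac\alpha2(P+P_n)[\kappa\sigma_f]$.

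By Jensen's inequality, $\mathbb Ee^{\mu n\Gamma}$ can only increase if $P$ is replaced by the mean over an independent second sample. The penalty is then invariant under exchanging the $i$-th points of the two samples, so random signs may be inserted in the first term. Splitting the supremum between the two samples and applying the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{\mu n\Gamma}\le\mathbb E\exp\Big(2\mu\sup_f\sum_i\big[\varepsilon_ig_f(X_i,Y_i)-\tfrac\alpha2\kappa(X_i)\sigma_f(X_i)\big]\Big).$$
By Lemma 3(c), the absolute values and increments of $g_f$ are dominated by those of $10\sigma_f$. Put $\beta_i=\alpha\kappa(X_i)/10$. Lemma 1, applied conditionally on the sample, yields
$$\mathbb Ee^{\mu n\Gamma}\le\mathbb E\exp\Big(20\mu\sup_f\sum_i\big(\varepsilon_i-\tfrac{\beta_i}2\big)\sigma_f(X_i)\Big).\tag{11}$$

**Step 3: the smoothed process.** Condition on the sample. Identify the span of the vectors $z_i=f^\star(X_i)\mathcal K(X_i,\cdot)$ isometrically with $\mathbb R^m$. The projection $w$ of $f\in\mathcal H$ onto this span satisfies $\|w\|\le\lambda$ and $v_f(X_i)=1-\langle w,z_i\rangle$.

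For $a\in I$, apply Lemma 2 with
$$\rho_i(w)=\mathbb I[1-\langle w,z_i\rangle\ge a],\qquad\nu=\frac{\alpha a^2}{160k\theta},\qquad\beta_0=20\mu|I|\le\frac{\alpha t}{10}\le\min_i\beta_i.$$
Since $\nu\|z_i\|^2/\beta_i=a^2\tau(X_i)^2$, the smoothed function is $\bar\rho_i(w)=\mathbb P_Z[a(1+\tau(X_i)Z)\le v_f(X_i)]$. This is the integrand defining $\sigma_f(X_i)$. Let
$$W_a=\sup_{\|w\|\le\lambda}\sum_i\big(\varepsilon_i-\tfrac{\beta_i}2\big)\bar\rho_i(w).$$
Lemma 2 gives
$$\log\mathbb E_\varepsilon e^{\beta_0W_a}\le\frac{\beta_0\lambda^2}{2\nu}=\frac{80\beta_0\theta D}{\alpha a^2}.$$
The supremum in (11) is at most $\int_IW_a\,da$. By convexity of $W\mapsto\log\mathbb Ee^W$,
$$\log\mathbb E_\varepsilon\exp\Big(20\mu\int_IW_a\,da\Big)\le\frac1{|I|}\int_I\frac{80\beta_0\theta D}{\alpha a^2}\,da\le\frac{6400\mu\theta D}{\alpha\gamma}.$$
By (11) and Markov's inequality, with probability at least $1-\delta/2$,
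$$\Gamma\le\frac{6400\,\theta D}{\alpha\gamma n}+\frac{400\,\ell}{\alpha tn}\le\frac{6400V}\alpha.\tag{12}$$

**Step 4: the comparator.** Let $f_0$ minimize $R_{\phi_s}$ over $\mathcal H$, so that $P\Delta_{f_0}=A$. By (8), $|\Delta_{f_0}|\le\chi(v_{f_0})\le2$ and $\Delta_{f_0}\ge\xi\chi(v_{f_0})$. Hence
$$\tfrac t2P\Delta_{f_0}^2\le tP\chi(v_{f_0})\le P[h\chi(v_{f_0})]+2P(t-h)_+\le A+2B.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\log Pe^{\alpha t\Delta_{f_0}/2}\le\tfrac{\alpha t}2\big(A+\alpha(A+2B)\big).$$
By Chernoff's bound, with probability at least $1-\delta/2$,
$$P_n\Delta_{f_0}\le(1+\alpha)A+2\alpha B+2V/\alpha.\tag{13}$$

**Step 5: conclusion.** Suppose (12) and (13) hold. Take $f\in\mathcal H$ and let $e_f=\hat R_{\phi_s}(f)-\min_{\mathcal H}\hat R_{\phi_s}$. By (9) and (10),
$$Q(f)\le P_n\Delta_{f_0}+e_f+\alpha\big(2Q(f)+3B\big)+\Gamma.$$
Therefore $(1-2\alpha)Q(f)\le(1+\alpha)A+5\alpha B+6402V/\alpha+e_f$. Since $\alpha\le\frac14$,
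$$Q(f)\le A+10\alpha(A+B)+12804\,V/\alpha+2e_f.$$
The deterministic choice $\alpha=\min\{\frac14,\sqrt{V/(A+B)}\}$, together with (9), proves (5). ∎

### Proof of Theorem 2

**Part (i).** Put $d=D/n$. If $d>\frac17$ or $\ell/n>\frac14$, evaluating the suprema at $t=\frac12$ gives $r\ge\frac14$, and the claim is trivial. Otherwise the same evaluation gives
$$\theta_0:=r_1/d\ge2\log\tfrac{11}4\ge2,\qquad r_2\ge2\ell/n.$$

By the definition of $r_1$, for $1/\theta_0\le u\le\frac12$,
$$F(u)\le d\,u^{-2}e^{\theta_0u}\le d\,\theta_0^2e^{\theta_0u}.$$
Monotonicity of $F$ and $F(\frac12)=1$ then give $\mathbb P[h\le u]\le e\,d\,\theta_0^2e^{\theta_0u}$ for all $u>0$. With $\theta=2\theta_0$,
$$\frac{\mathbb Ee^{-\theta h}}\theta=\int_0^\infty e^{-\theta u}\,\mathbb P[h\le u]\,du\le e\,d\,\theta_0=e\,r_1.$$

Next take $t=\ell/(2nr_2)\le\frac14$. Since $\ell/(nt)=2r_2>r_2$, the definition of $r_2$ forces $tF(t)\le r_2$. Thus $\mathbb E(t-h)_+\le r_2$.

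For these values of $\theta$ and $t$ we have $B\le3r$ and $V\le2r/(1+s)$. Theorem 1 gives the claim.

**Part (ii).** Let $m=\lfloor(D-2)/8\rfloor$, so that $D/18\le m\le D/8$. By (4), $\mathcal H$ contains every sign function with at most $m$ negative values.

Fix $t\in(0,\frac12]$ with $F(t)>0$. Each distribution below puts mass at most $F(t)$ on nonzero points with $\eta=(1\pm t)/2$. The remaining mass sits at $0$, and $\eta=1$ at all other points. These distributions have profile $F$. We use Fano's inequality and the Bretagnolle–Huber inequality [17], together with
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1-t}2)\,\|\,\mathrm{Ber}(\tfrac{1+t}2)\big)=t\log\tfrac{1+t}{1-t}\le3t^2.$$

*The term $r_1$.* Put
$$z=\frac{nt^2F(t)}D,\qquad N=\lceil4\sqrt{1+z}\rceil,\qquad p=\frac{\log(1+z)}{24nt^2}.$$
Take $m$ disjoint blocks of $N$ points, and give each point mass $p$. Since $\sqrt{1+z}\log(1+z)\le z$, the total mass $mNp$ is at most $F(t)$. In block $j$, choose a point $J_j$ uniformly and independently. Give it $\eta=(1-t)/2$, and give the other points of the block $\eta=(1+t)/2$.

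Condition on all indices except $J_j$. Comparing with the distribution in which block $j$ has no negative point bounds the mutual information between $J_j$ and the sample by $3npt^2\le\frac14\log N$. If $\operatorname{sign}\tilde f_n=f^\star$ on the block, the learner has identified $J_j$. By Fano's inequality this has probability at most
$$\frac{\frac14\log N+\log2}{\log N}\le\frac34.$$

The expected fraction of blocks containing a mistake is therefore at least $\frac14$. So this fraction is at least $\frac18$ with probability at least $\frac17>\delta$, and the same holds for some fixed $(J_1,\dots,J_m)$. On that event, (1) gives excess risk at least
$$\frac{mpt}8\ge\frac1{3456}\cdot\frac D{nt}\log(1+z).$$

*The term $r_2$.* Give one point the mass $p=\min\{F(t),\ell/(6nt^2)\}$, with $\eta=(1+t)/2$ or $\eta=(1-t)/2$. The relative entropy between the two sample distributions is at most $3npt^2\le\ell/2$. By the Bretagnolle–Huber inequality, under one of them the learner disagrees with $f^\star$ at this point with probability at least
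$$\tfrac14e^{-\ell/2}=\tfrac14\sqrt{\delta/2}>\delta.$$
The excess risk is then at least $pt\ge\frac16\min\{tF(t),\ell/(nt)\}$.

Finally, use the construction for the larger of $r_1$ and $r_2$, with a value of $t$ that attains at least half of the supremum. ∎

### Proof of Theorem 3

Keep $m=\lfloor(D-2)/8\rfloor\ge D/18$, and assume $n\ge20D$. Put $\gamma_+=(1+s)_+\le10^{-3}$, $\nu=1/250$, and
$$M=\Big\lfloor\min\Big\{\frac n{10},\frac{\nu^2D}{4\gamma_+^2}\Big\}\Big\rfloor,\qquad\zeta=\nu\sqrt{D/M},\qquad p=\frac{M\zeta}{40n}.$$
Then $M\ge D$, $2\gamma_+\le\zeta\le\nu$ and $p\le10^{-5}$.

Spread mass $p$ uniformly over $m$ *rare* points with $\eta=0$. Spread mass $1-p$ uniformly over $10n^2$ *common* points with $\eta=\frac34$. Set $\eta=1$ elsewhere. Then $h\ge\frac12$, and $f^\star\in\mathcal H$ by (4).

Let $n_0$ count the rare observations, and let $n_\pm$ count the common observations with label $\pm1$. Consider three events:

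- No common point is observed twice. This fails with probability at most $\frac1{20}$, by a union bound.
- $n_0<M\zeta/4$. This fails with probability at most $\frac1{10}$, by Markov's inequality.
- $n_-\ge n/5$ and $n_+-n_-\ge2n/5$. For $C$ large enough, this fails with probability at most $\frac1{10}$, by Hoeffding's inequality.

Assume that all three hold. Let $\hat f=b+w$ be any empirical minimizer, written as in (4).

**Step 1: $b\ge\frac12$.** The loss is 1-Lipschitz and the common observations are distinct. By the Cauchy–Schwarz inequality and (2),
$$\begin{aligned}n\hat R_{\phi_s}(\hat f)&\ge n_+\phi_s(b)+n_-\phi_s(-b)-\sqrt{nD/2}\\&\ge n_-\phi_s(-1)+\tfrac{2n}5\phi_s(b)-\sqrt{nD/2}.\end{aligned}$$
If $b<\frac12$, then $\phi_s(b)\ge\frac12$, and the right side exceeds $n_-\phi_s(-1)=n\hat R_{\phi_s}(f^\star)$. This contradicts minimality.

**Step 2: $\hat f>0$ on more than half of the rare points.** Suppose not. Then $w_x\le-\frac12$ on at least $m/2$ rare points, so the rare coordinates contribute at least $m/8\ge D/144$ to $\|w\|^2$.

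Define $f'=b'+w'$ as follows. Let $b'=\min\{b,1\}$, let $w'_x=0$ at rare points, and let $w'_x=\min\{b+w_x,1\}-b'$ elsewhere. Then $|w'_x|\le|w_x|$ for all $x$, and
$$b'^2+\|w'\|^2\le D/2-D/144.$$
At common points $f'=\min\{\hat f,1\}$, so the loss there does not increase for either label. At each rare observation the loss of $f'$ is at most $2$.

If $f'(x)<0$ then $|w'_x|>\frac12$, so there are at most $2D$ such points. Since $n_--2D\ge n/10\ge M$, we can choose a set $T$ of $M$ common points, observed with label $-1$, on which $f'\in[0,1]$. Let $f''=f'-\zeta\,\mathbb I_T$. This raises $\|w'\|^2$ by at most
$$2\sqrt{D/2}\cdot\zeta\sqrt M+M\zeta^2=(\sqrt2\,\nu+\nu^2)D<D/144,$$
so $f''\in\mathcal H$.

For $v\in[0,1]$ we have $\phi_s(-v)\ge1+v-\gamma_+$ and $\phi_s(-v+\zeta)\le1+v-\zeta$. Each point of $T$ therefore saves at least $\zeta-\gamma_+\ge\zeta/2$. Altogether,
$$n\hat R_{\phi_s}(f'')-n\hat R_{\phi_s}(\hat f)\le2n_0-M\zeta/2<0,$$
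which contradicts minimality.

By Step 2 and (1),
$$R(\hat f)-R(f^\star)\ge\frac p2=\frac{\nu\sqrt{DM}}{80n}\ge c\min\Big\{\sqrt{\frac Dn},\frac D{\gamma_+n}\Big\}.\qquad∎$$
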